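# A contrast-independent parallel-in-time preconditioner for diffusion equations with θ-method (θ > 1/2) in time discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the all-at-once system of the $\theta$-method, $1/2<\theta\le 1$, for diffusion equations whose coefficients vary arbitrarily in space and time. Each spatial matrix is assumed to be spectrally equivalent to a sparse symmetric diagonally dominant M-matrix. No relation between different time levels is assumed. We construct a randomized parallel-in-time preconditioner and prove mean square convergence with a factor that depends only on $\theta$ and the equivalence constant. For central differences applied to $\nabla\cdot(a(\boldsymbol x,t)\nabla)$, any factor above $(1-\theta)/\theta$ is attained on all meshes and for all positive $a$. Together with known parallel Laplacian algorithms, this solves the space-time system in nearly linear work and polylogarithmic depth, in exact arithmetic and with no dependence on the contrast of $a$. For $\theta=1/2$, we show that systems with diagonally dominant spatial matrices can simulate arbitrary circuits of plane rotations. Such a solver for the Crank–Nicolson scheme would therefore also parallelize splitting schemes for wave equations.

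## 1. Introduction

We study the evolutionary partial differential equation

$$
\begin{cases}
\partial_t u=\mathcal L(t)u+f, & \boldsymbol x\in\Omega\subset\mathbb R^d,\ t\in(0,T],\\
u=0, & \boldsymbol x\in\partial\Omega,\\
u(\boldsymbol x,0)=\psi(\boldsymbol x), & \boldsymbol x\in\Omega .
\end{cases}\tag{1.1}
$$

The main example is $\mathcal L(t)=\nabla\cdot(a(\boldsymbol x,t)\nabla)$ with an arbitrary positive coefficient. The coefficient may jump, and its contrast $\sup a/\inf a$ may be huge, as when a conductor moves through an insulator. Riesz fractional operators are also covered.

Time marching performs $M$ steps, each with $N$ unknowns, one after another. Parallel-in-time (PinT) methods treat all steps together; see [1] for a survey. McDonald et al. in [2] preconditioned the all-at-once system by a block circulant matrix. Lin et al. in [3] replaced the variable coefficient by a constant. Huang et al. in [4], the starting point of this paper, treated the $\theta$-method for $\theta\in[1/2,1]$. They assumed a time-independent spatial matrix $G$ and a fast diagonalizable $\hat P$ with $\check a\hat P\preceq G\preceq\hat a\hat P$, and they bounded the condition number of a two-sided preconditioned matrix by $\hat a/\check a$. For the variable coefficient Laplacian, this ratio is the contrast.

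Neumüller and Smears in [5] allowed time-dependent operators, provided that all of them are spectrally equivalent to one matrix. For multigrid reduction in time [6], Friedhoff and Southworth in [7] studied which time integrators give mesh-independent two-level convergence for a fixed operator. All these analyses use one reference operator for the whole time interval. For a moving inclusion, the constant in any such comparison grows with the contrast.

We remove the reference operator. Suppose that each spatial matrix is spectrally equivalent, with constant $\kappa$, to a sparse symmetric diagonally dominant M-matrix of its own. For central differences, $\kappa=1$ for every positive $a$. We prove three results.

1. For $\theta>1/2$, a randomized preconditioner gives a mean square convergence factor and an error constant that depend only on $\theta$ and $\kappa$. Its coarse time levels contain $O(MN)$ nonzero entries in total (Theorem 3.1).
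2. For fixed $\theta>1/2$ and $\kappa$, and given fast products with the spatial matrices, the system can be solved in nearly linear work and polylogarithmic depth, including the set-up and all spatial solves (Theorem 3.2).
3. For $\theta=1/2$ and $\kappa=1$, the problem contains the evaluation of arbitrary circuits of plane rotations, with polylogarithmic overhead (Theorem 3.3). This is a reduction and not an unconditional lower bound.

The closest earlier work comes from graph algorithms. If $\theta=1$ and the spatial matrices are diagonally dominant, the all-at-once matrix is diagonally dominant by rows and columns. The directed Laplacian solvers of Cohen et al. [8, 9] then apply, so this special case of the second result is close to what is known. In general, diagonal dominance fails when $\theta<1$ or $\kappa>1$. Those solvers also rely on spectral approximations that preserve row and column sums, and their bounds carry logarithmic factors. Our coarse time propagators are sampled row by row and need not be spectral approximations. Causality makes the sampling errors martingale differences, which is why the first result has no logarithms.

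Several ingredients are borrowed. The dyadic factorization in Lemma 3.2 appears in work on derandomization [10, 11], and the quadratic form $|x|^2-|Wx|^2$ is used in [11, 12]. Unbiased sampling inside an elimination follows Kyng and Sachdeva [13]. Residual correction by Monte Carlo goes back to Halton [14]. The spatial computations use the algorithms of Sachdeva and Zhao [15].

Section 2 sets up the all-at-once system. Section 3 constructs the preconditioner and proves the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Fully discretized all-at-once system

Let $\Delta t=T/M$ and $\theta\in[1/2,1]$. Let the symmetric positive definite (SPD) matrix $G_m\in\mathbb R^{N\times N}$ and the vector $f^m$ discretize $-\mathcal L$ and $f$ at time $(m-1+\theta)\Delta t$. The $\theta$-method is

$$
\frac{u^m-u^{m-1}}{\Delta t}=-G_m\big(\theta u^m+(1-\theta)u^{m-1}\big)+f^m,\qquad m=1,\dots,M. \tag{2.1}
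$$

Variable step sizes can be absorbed into $G_m$ and $f^m$. Denote

$$
B_m=I+\theta\Delta t\,G_m,\qquad S_m=\Delta t\,G_mB_m^{-1}=\theta^{-1}(I-B_m^{-1}).
$$

Then $u^m=(I-S_m)u^{m-1}+\Delta t\,B_m^{-1}f^m$.

Space-time vectors are written $\mathbf x=(x_1,\dots,x_M)$, with the convention $x_0=0$. The vector $\mathbf u=(u^1,\dots,u^M)$ solves

$$
\mathbf A\mathbf u=\mathbf b,\qquad (\mathbf A\mathbf x)_m=x_m-(I-S_m)x_{m-1}, \tag{2.2}
$$

where $b_1=(I-S_1)u^0+\Delta t\,B_1^{-1}f^1$ and $b_m=\Delta t\,B_m^{-1}f^m$ for $m\ge2$. A product with $\mathbf A$ consists of independent ordinary time steps.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $X\preceq Y$ if $Y-X$ is positive semi-definite. The size of the data is

$$
D=|u^0|+\Delta t\sum_{m=1}^M|f^m| .
$$

Since $\|I-S_m\|_2\le1$, we have

$$
\sum_m|b_m|\le D,\qquad |\mathbf u|\le\sqrt M\,D,\qquad \|\mathbf A^{-1}\|_2\le M. \tag{2.3}
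$$

*Work* is the total number of operations, and *depth* is the parallel time with unlimited processors. Real arithmetic is exact, and drawing a uniform random number counts as one operation.

## 3. Main results

A matrix is called SDDM if it is SPD, its off-diagonal entries are nonpositive, and its row sums are nonnegative.

**Assumption 1.** We are given $\kappa\ge1$ and SDDM matrices $\hat P_1,\dots,\hat P_M$, with $n$ nonzero entries in total, such that:

**(i)** $\kappa^{-1}\hat P_m\preceq G_m\preceq\hat P_m$ for every $m$;

**(ii)** a product with $\operatorname{blkdiag}(G_m)$ takes $n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.

The central difference matrix of $-\nabla\cdot(a\nabla)$ is SDDM for every positive $a$. In that case we take $\hat P_m=G_m$, so $\kappa=1$ and $n\le(2d+1)MN$. Riesz operators are treated in the Appendix. Part (ii) is needed only for Theorem 3.2.

Until Theorem 3.3, let $\theta>1/2$. Define

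$$
q_0=\max\Big\{\frac{1-\theta}{\theta},\ 1-\frac1{\theta\kappa}\Big\}<1,\qquad \text{choose }\rho\in(q_0,1),\qquad \eta=\frac{\rho-q_0}{4}. \tag{3.1}
$$

The number $\rho$ will be the convergence factor.

The construction has two stages. We first replace each implicit step by a sparse nonnegative matrix, and then sample products of these matrices. The first stage uses the following known result.

**Lemma 3.1** ([15]; see also [16]). *Fix $\eta\in(0,1/2)$, and let $X$ be an SDDM matrix with $n$ nonzero entries. Each task below can be done by a randomized algorithm with $n\log^{O(1)}n$ work, $\log^{O(1)}n$ depth and success probability at least $0.95$. The bounds do not depend on the values of the entries.*

*(a) Given an index set, compute an SDDM matrix $\hat Y$ with $n\log^{O(1)}n$ nonzero entries and $(1+\eta)^{-1}Y\preceq\hat Y\preceq Y$, where $Y$ is the Schur complement of $X$ onto that set.*

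*(b) Construct a symmetric operator $Z$ with $\frac1{10}X^{-1}\preceq Z\preceq X^{-1}$, which can be applied within the same work and depth.*

The results in [15] are stated for Laplacians of connected graphs. The form above follows by adding a ground vertex and rescaling the output.

Let $\varphi(X)=I-(I+X)^{-1}$ and $Y_m=\varphi(\theta\Delta t\,\hat P_m)$. Then $Y_m$ is the Schur complement, onto the first block, of the SDDM matrix

$$
\begin{pmatrix}I&-I\\-I&I+\theta\Delta t\,\hat P_m\end{pmatrix}.
$$

Apply Lemma 3.1(a) to the direct sum of these matrices and keep the diagonal blocks of the output. This gives sparse SDDM matrices $\hat S_m$ with

$$
(1+\eta)^{-1}Y_m\preceq\hat S_m\preceq Y_m\preceq I. \tag{3.2}
$$

From now on, the $\hat S_m$ are any fixed SDDM matrices satisfying (3.2).

The map $\varphi$ preserves the order $\preceq$ on SPD matrices, and $\varphi(X/\kappa)\succeq\varphi(X)/\kappa$. Hence $\kappa^{-1}Y_m\preceq\theta S_m\preceq Y_m$. Together with (3.2) and $1/\theta\le2$, this gives

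$$
(1-q)\hat S_m\preceq S_m\preceq(1+q)\hat S_m,\qquad q:=q_0+2\eta. \tag{3.3}
$$

Set

$$
W_m=I-\hat S_m,\qquad (\mathbf L\mathbf x)_m=x_m-W_mx_{m-1}.
$$

Since $\hat S_m$ is SDDM and $\hat S_m\preceq I$, the matrix $W_m$ is entrywise nonnegative, with row and column sums at most one. Moreover,

$$
\hat S_m\preceq I-W_m^\top W_m\preceq2\hat S_m. \tag{3.4}
$$

For the second stage, a *dyadic interval of level $j$* is a set of integers $J=(s,t]\subset(0,M]$ with $t-s=2^j$ and $2^j\mid s$. For $j\ge1$, its earlier half is $J'$ and its later half is $J''$. The product $W_J=W_t\cdots W_{s+1}$ is dense in general, so we replace it by a sparse random matrix $V_J$. Let

$$
\nu_j=\big\lceil 9j(j+1)/\eta^2\big\rceil,\qquad\text{so that}\qquad \sum_{j\ge1}\nu_j^{-1}\le\eta^2/9 .
$$

On level $0$, put $V_{(m-1,m]}=W_m$. On level $j\ge1$, row $i$ of $V_J$ is the mean of $\nu_j$ independent random row vectors. Each of them is the $l$-th unit vector with probability $(V_{J''}V_{J'})_{il}$, and is zero with the remaining probability. Fresh random numbers are used for every row and every interval.

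By induction, $V_J$ is nonnegative with row sums at most one, so these probabilities are well defined. The product $V_{J''}V_{J'}$ is never formed. A sample is drawn by taking one random step with $V_{J''}$ and then one with $V_{J'}$.

With $\Delta_J=V_J-V_{J''}V_{J'}$, the preconditioner is

$$
\mathbf P=\mathbf L-\boldsymbol\Delta,\qquad (\boldsymbol\Delta\mathbf x)_m=\sum_{\substack{J=(s,m]\ \text{dyadic}\\ \text{of level}\ \ge1}}\Delta_Jx_s. \tag{3.5}
$$

It is sampled once and used in all iterations. For a given $\mathbf r$, the vector $\mathbf x=\mathbf P^{-1}\mathbf r$ is computed in two steps.

*Step 1.* Put $r_{(m-1,m]}=r_m$. For increasing levels, compute $r_J=V_{J''}r_{J'}+r_{J''}$.

*Step 2.* For each $m$, let $J=(s,m]$ be the longest dyadic interval ending at $m$. For decreasing levels of $J$, compute $x_m=V_Jx_s+r_J$.

**Lemma 3.2.** *Steps 1 and 2 solve $\mathbf P\mathbf x=\mathbf r$. For fixed $\eta$, the matrices $V_J$ of positive level have $O(MN)$ nonzero entries in total. The two steps take $O\big(MN+\sum_m\operatorname{nnz}(\hat S_m)\big)$ work and $O(\log N+\log M\log\log M)$ depth.*

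*Proof.* Let $J_j=(s_j,m]$, $0\le j\le p$, be the dyadic intervals ending at $m$, and put $y_j=V_{J_j}x_{s_j}+r_{J_j}$. For $j\ge1$ we have $J_j''=J_{j-1}$, and $J_j'$ is the longest dyadic interval ending at $s_{j-1}$. Therefore

$$
y_j=\Delta_{J_j}x_{s_j}+V_{J_{j-1}}\big(V_{J_j'}x_{s_j}+r_{J_j'}\big)+r_{J_{j-1}}=\Delta_{J_j}x_{s_j}+y_{j-1}.
$$

Since $y_0=W_mx_{m-1}+r_m$ and $y_p=x_m$, we obtain $(\mathbf P\mathbf x)_m=r_m$.

Level $j\ge1$ has at most $MN2^{-j}\nu_j$ nonzero entries, and $\sum_j2^{-j}\nu_j=O(\eta^{-2})$. All intervals of one level are processed simultaneously. The depth is $O(\log\nu_j)$ for products with matrices of level $j\ge1$, and $O(\log N)$ for level $0$. ∎

We now turn to convergence. Expectations refer to the sampling of the $V_J$. Let $\mathcal F_m$ be the $\sigma$-algebra generated by the $V_J$ with $J\subset(0,m]$. A random vector $\mathbf x$ is *causal* if each $x_m$ is $\mathcal F_m$-measurable. The operators $\mathbf A$, $\mathbf L^{-1}$, $\boldsymbol\Delta$ and $\mathbf P^{-1}$ map causal vectors to causal vectors.

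For random space-time vectors, define the seminorms

$$
\|\mathbf x\|_{\hat S}^2=\mathbb E\sum_{m=1}^Mx_{m-1}^\top\hat S_mx_{m-1},\qquad
\|\mathbf x\|_{\max}^2=\mathbb E\max_m|x_m|^2,
$$

$$
\|\mathbf x\|_{(j)}^2=\mathbb E\sum_{J=(s,t]\ \text{of level}\ j}\big(|x_s|^2-|W_Jx_s|^2\big),
$$

and the norm

$$
\|\mathbf x\|_*=\max\Big\{\|\mathbf x\|_{\hat S},\ \tfrac12\|\mathbf x\|_{\max},\ \tfrac13\max_{j\ge1}\|\mathbf x\|_{(j)}\Big\}.
$$

By (3.4), $\|\mathbf x\|_{\hat S}\le\|\mathbf x\|_{(0)}$. The next lemma bounds the sampling error by the energy that the exact products $W_J$ dissipate.

**Lemma 3.3.** *Let $\mathbf x$ be causal and $\mathbf r=\boldsymbol\Delta\mathbf x$. Then $\mathbb E[r_m\mid\mathcal F_{m-1}]=0$ for all $m$, and $\mathbb E|\mathbf r|^2\le\eta^2\|\mathbf x\|_*^2$.*

*Proof.* Draw the $V_J$ in order of increasing right endpoint, with shorter intervals first in case of a tie. An interval $J=(s,t]$ then comes after its two halves and after all intervals contained in $(0,s]$. Given the earlier draws, $x_s$ is known and $\Delta_J$ has mean zero. So the vectors $\Delta_Jx_s$ are martingale differences. This proves the first claim and gives

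$$
\mathbb E|\mathbf r|^2=\sum_{J=(s,t]}\mathbb E|\Delta_Jx_s|^2 .
$$

Fix $J=(s,t]$ of level $j\ge1$ and put $U=V_{J''}V_{J'}$. The two factors are independent, so $\mathbb EV_J=\mathbb EU=W_J$ by induction on $j$. For a fixed $y\in\mathbb R^N$, adding the variances of the rows gives

$$
\mathbb E|\Delta_Jy|^2=\frac1{\nu_j}\,\mathbb E\Big(\sum_{i,l}U_{il}\,y_l^2-|Uy|^2\Big)\le\frac1{\nu_j}\big(|y|^2-|W_Jy|^2\big).
$$

Here we used that the column sums of $W_J$ are at most one and that $\mathbb E|Uy|^2\ge|W_Jy|^2$.

The matrix $\Delta_J$ depends only on the draws for subintervals of $J$. It is therefore independent of $\mathcal F_s$, and we may take $y=x_s$. Summing over $J$ yields

$$
\mathbb E|\mathbf r|^2\le\sum_{j\ge1}\nu_j^{-1}\|\mathbf x\|_{(j)}^2\le\eta^2\|\mathbf x\|_*^2 .\qquad∎
$$

We also need stability estimates for $\mathbf L$ with three kinds of right-hand side.

**Lemma 3.4.** *Let $\mathbf L\mathbf x=\mathbf r$.*

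*(a) If $\mathbf r$ is deterministic, then $\|\mathbf x\|_*\le\sum_m|r_m|$.*

*(b) If $\mathbf r$ is causal and $\mathbb E[r_m\mid\mathcal F_{m-1}]=0$ for all $m$, then $\|\mathbf x\|_*^2\le\mathbb E|\mathbf r|^2$.*

*(c) If $r_m=\hat S_mz_{m-1}$ for a random vector $\mathbf z$, then $\|\mathbf x\|_*\le\|\mathbf z\|_{\hat S}$.*

*Proof.* (a) By the triangle inequality, we may assume that only one block $r_l$ is nonzero. Then $x_m=0$ for $m<l$, and $|x_m|\le|r_l|$ for all $m$. An interval $(s,t]$ contributes $0$ to $\|\mathbf x\|_{(j)}^2$ if $s<l$, and $|x_s|^2-|x_t|^2$ otherwise. The sum telescopes, so $\|\mathbf x\|_{(j)}\le|r_l|$ for all $j\ge0$.

(b) For $J=(s,t]$ we have $x_t=W_Jx_s+\sum_{m\in J}W_t\cdots W_{m+1}r_m$. The terms are orthogonal in mean square and each $W_m$ is a contraction. Hence

$$
\mathbb E|x_t|^2\le\mathbb E|W_Jx_s|^2+\sum_{m\in J}\mathbb E|r_m|^2 .
$$

Summing over the intervals of level $j$ and using $x_0=0$ gives $\|\mathbf x\|_{(j)}^2\le\mathbb E|\mathbf r|^2$ for all $j\ge0$.

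To bound the maximum, put

$$
\zeta_m=\Big(|x_m|^2+\sum_{l\le m}\big(|x_{l-1}|^2-|W_lx_{l-1}|^2\big)\Big)^{1/2}\ge|x_m| .
$$

The sum over $l$ is nonnegative and $\mathcal F_{m-1}$-measurable, and $\mathbb E[x_m\mid\mathcal F_{m-1}]=W_mx_{m-1}$. Jensen's inequality therefore gives $\mathbb E[\zeta_m\mid\mathcal F_{m-1}]\ge\zeta_{m-1}$. Also $\mathbb E\zeta_M^2=\mathbb E|\mathbf r|^2$. Doob's maximal inequality yields $\|\mathbf x\|_{\max}^2\le4\,\mathbb E|\mathbf r|^2$.

(c) Now $x_m=x_{m-1}-\hat S_m(x_{m-1}-z_{m-1})$. Expanding the square and using $\hat S_m^2\preceq\hat S_m$, we get

$$
|x_m|^2+x_{m-1}^\top\hat S_mx_{m-1}\le|x_{m-1}|^2+z_{m-1}^\top\hat S_mz_{m-1}. \tag{3.6}
$$

Summation shows that $\|\mathbf x\|_{\hat S}$ and $\|\mathbf x\|_{\max}$ are at most $\|\mathbf z\|_{\hat S}$.

Fix $J=(s,t]$ and write $[y]_J^2=\sum_{m\in J}y_{m-1}^\top\hat S_my_{m-1}$. For $s\le m\le t$, split $x_m=h_m+p_m$, where $h_s=x_s$ and $h_m=W_mh_{m-1}$. The sequence $p$ satisfies the same recurrence as $x$, with $p_s=0$. So (3.6) gives $[p]_J\le[z]_J$. By (3.4),

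$$
|x_s|^2-|W_Jx_s|^2=\sum_{m\in J}h_{m-1}^\top(I-W_m^\top W_m)h_{m-1}\le2[h]_J^2\le4[x]_J^2+4[z]_J^2 .
$$

Summing over level $j$ gives $\|\mathbf x\|_{(j)}^2\le8\|\mathbf z\|_{\hat S}^2$. Since $\sqrt8<3$, the claim follows. ∎

We can now prove the convergence theorem. Let $\mathbf K=\mathbf I-\mathbf P^{-1}\mathbf A$.

**Theorem 3.1.** *Let $1/2<\theta\le1$, let Assumption 1(i) hold, and choose $\rho$ and the $\hat S_m$ as in (3.1) and (3.2). For any fixed data, the iterates*

$$
\mathbf x^0=\mathbf 0,\qquad \mathbf x^{k+1}=\mathbf x^k+\mathbf P^{-1}(\mathbf b-\mathbf A\mathbf x^k)
$$

*satisfy, for all $M$, $N$, $\Delta t$ and $k$,*

$$
\Big(\mathbb E\max_{1\le m\le M}|x_m^k-u^m|^2\Big)^{1/2}\le\frac{2\rho^k}{1-\rho}\,D. \tag{3.7}
$$

*Moreover,*

$$
\mathbb E\|\mathbf K^k\|_2^2\le4M^2N\rho^{2k}. \tag{3.8}
$$

*Proof.* Let $\mathbf e$ be causal and $\mathbf e'=\mathbf K\mathbf e$. Then $\mathbf e'$ is causal and $(\mathbf L-\boldsymbol\Delta)(\mathbf e'-\mathbf e)=-\mathbf A\mathbf e$. Equivalently,

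$$
\mathbf e'=\mathbf L^{-1}(\mathbf L-\mathbf A)\mathbf e+\mathbf L^{-1}\boldsymbol\Delta(\mathbf e'-\mathbf e). \tag{3.9}
$$

The $m$-th block of $(\mathbf L-\mathbf A)\mathbf e$ is $\hat S_mz_{m-1}$, where $z_{m-1}=(I-\hat S_m^{-1}S_m)e_{m-1}$. By (3.3), $\|\mathbf z\|_{\hat S}\le q\|\mathbf e\|_{\hat S}$. Lemma 3.4(c) gives

$$
\|\mathbf L^{-1}(\mathbf L-\mathbf A)\mathbf e\|_*\le q\|\mathbf e\|_* . \tag{3.10}
$$

By Lemmas 3.3 and 3.4(b), the last term of (3.9) has norm at most $\eta\|\mathbf e'-\mathbf e\|_*$. Hence $(1-\eta)\|\mathbf e'\|_*\le(q+\eta)\|\mathbf e\|_*$. Since $q+\eta=\rho-\eta\le\rho(1-\eta)$,

$$
\|\mathbf K\mathbf e\|_*\le\rho\|\mathbf e\|_*\qquad\text{for every causal }\mathbf e. \tag{3.11}
$$

This inequality does not require $\mathbf e$ to be independent of $\mathbf P$, so it can be iterated with the same preconditioner.

The solution satisfies $\mathbf u=\mathbf L^{-1}(\mathbf L-\mathbf A)\mathbf u+\mathbf L^{-1}\mathbf b$. By (3.10), Lemma 3.4(a) and (2.3),

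$$
\|\mathbf u\|_*\le\frac{D}{1-q}\le\frac{D}{1-\rho}.
$$

As $\mathbf u-\mathbf x^k=\mathbf K^k\mathbf u$, estimate (3.7) follows from (3.11).

Each of the $MN$ coordinate vectors $\mathbf e$ has $\|\mathbf e\|_*\le1$, so $\mathbb E|\mathbf K^k\mathbf e|^2\le4M\rho^{2k}$. Summing over these vectors bounds the Frobenius norm and proves (3.8). ∎

For GMRES applied to the one-sided system $\mathbf P^{-1}\mathbf A\mathbf u=\mathbf P^{-1}\mathbf b$, the relative residual after $k$ steps is at most $\|\mathbf K^k\|_2$. Thus (3.8) controls it for all right-hand sides simultaneously.

The next theorem includes the cost of the set-up and of inexact spatial solves.

**Theorem 3.2.** *Fix $\theta\in(1/2,1]$ and $\kappa$, and let Assumption 1 hold. For $0<\varepsilon<1/2$, a randomized algorithm returns $\mathbf x$ with $|\mathbf x-\mathbf u|\le\varepsilon D$, with probability at least $3/4$, using*

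$$
n\log^{O(1)}(n/\varepsilon)\ \text{work}\qquad\text{and}\qquad\log^{O(1)}(n/\varepsilon)\ \text{depth}.
$$

*The constants depend only on $\theta$, $\kappa$ and the constants in Assumption 1(ii).*

*Proof.* Take $\rho=(1+q_0)/2$ and note that $n\ge MN$. Use Lemma 3.1 to compute the $\hat S_m$ and an operator $Z$ for $X=\operatorname{blkdiag}(I+\theta\Delta t\,\hat P_m)$.

Next draw the $V_J$, level by level. This requires $O(MN)$ random steps. A step with $W_m$ is a binary search in the prefix sums of a row. A step on a higher level is a uniform choice among the stored samples of a row. So the set-up is within the stated bounds.

Put $\Theta=20M\sqrt N/(1-\sqrt\rho)$. By (3.8) and Markov's inequality, with probability at least $0.9$,

$$
\sum_{k\ge0}\rho^{-k/2}\|\mathbf K^k\|_2\le\Theta .
$$

Assume that this holds and that both uses of Lemma 3.1 succeed. This has probability at least $0.8$. Since $\mathbf P^{-1}=(\mathbf I-\mathbf K)\mathbf A^{-1}$, (2.3) gives

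$$
\sum_{k\ge0}\|\mathbf K^k\mathbf P^{-1}\|_2\le2M\Theta .
$$

The residual of a vector $\mathbf x$ has the blocks

$$
\theta^{-1}B_m^{-1}(x_{m-1}+\theta\Delta t f^m)-\tfrac{1-\theta}{\theta}\,x_{m-1}-x_m,
$$

with $u^0$ in place of $x_0$. It requires one solve $\mathbf B\mathbf y=\mathbf v$, where $\mathbf B=\operatorname{blkdiag}(B_m)$ and $|\mathbf v|\le|\mathbf x|+D$. The eigenvalues of $Z\mathbf B$ lie in $[1/(10\kappa),1]$. So $O(\kappa\log(1/\tau))$ preconditioned Richardson steps reach relative accuracy $\tau$ in the $\mathbf B$-norm. Since $\mathbf B\succeq\mathbf I$, the Euclidean error is then at most $\tau|\mathbf v|$.

Run the iteration of Theorem 3.1 with these approximate residuals and with $\tau=\varepsilon/(32M^{3/2}\Theta^2)$. Let $\mathbf e^k=\mathbf u-\mathbf x^k$. The $i$-th residual is perturbed by at most $2\tau(|\mathbf e^i|+2\sqrt MD)$, and so

$$
|\mathbf e^k|\le\Theta\rho^{k/2}\sqrt M\,D+4M\Theta\tau\Big(\max_{i<k}|\mathbf e^i|+2\sqrt M\,D\Big).
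$$

By induction, $|\mathbf e^k|\le2\Theta\sqrt MD$ for all $k$, and the second term is at most $\varepsilon D/2$. The first term is at most $\varepsilon D/2$ after $O(\log(n/\varepsilon))$ iterations. Lemma 3.2 and Assumption 1(ii) bound the cost of each iteration. ∎

The factor $q_0$ tends to one as $\theta\downarrow1/2$. Our last theorem shows that any other solver also meets an obstacle there. A *rotation circuit* is a sequence of matrices $U_1,\dots,U_M\in\mathbb R^{N\times N}$, each a product of plane rotations on disjoint pairs of coordinates.

**Theorem 3.3.** *For every rotation circuit and every $0<\varepsilon<1/2$, there are an integer $\ell=O(\log^4(M/\varepsilon))$ and SDDM matrices $G_1,\dots,G_{\ell M}$ of order $2N$, with at most three nonzero entries per row, with the following property. For every $y\in\mathbb R^N$, scheme (2.1) with $\theta=1/2$, $f^m=0$ and $u^0=(y,0)$ satisfies*

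$$
\big|u^{\ell m}-(U_m\cdots U_1y,\,0)\big|\le\varepsilon|y|,\qquad m=1,\dots,M.
$$

*The matrices can be computed with $MN\log^{O(1)}(MN/\varepsilon)$ work and $\log^{O(1)}(MN/\varepsilon)$ depth.*

*Proof.* Let $X$ be a positive semi-definite matrix whose nonzero eigenvalues are at least one, and let $\Pi$ be the orthogonal projector onto its kernel. For $\Delta t\,G=2(\lambda X+\lambda^{-1}I)$ with $\lambda\ge1$, the Crank–Nicolson step $R=2(I+\Delta t\,G/2)^{-1}-I$ satisfies

$$
\|R-(2\Pi-I)\|_2\le2/\lambda. \tag{3.12}
$$

On $\mathbb R^3$ we use the following choices of $X$, each of which makes $G$ an SDDM matrix.

- If $X=0$, then $2\Pi-I$ is the identity.
- If $X$ is diagonal with one entry $0$ and two entries $1$, then $2\Pi-I$ is the half-turn about a coordinate axis.
- If $X$ is the Laplacian of the path on three vertices, then $2\Pi-I$ is the half-turn about $(1,1,1)$.

These four half-turns generate a dense subgroup of $SO(3)$. Indeed, conjugation gives the half-turns about $(1,1,-1)$ and $(1,-1,1)$. Composing each with the half-turn about $(1,1,1)$ gives rotations by $2\arccos(1/3)$ about $(1,-1,0)$ and $(1,0,-1)$. This angle is an irrational multiple of $\pi$, because twice its cosine is $-14/9$, which is not an algebraic integer. The closure of the group thus contains all rotations about two nonparallel axes, and so it is $SO(3)$.

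The Solovay–Kitaev theorem [17] concerns a fixed finite subset of $SU(2)$ that is closed under inverses and generates a dense subgroup. It states that every element of $SU(2)$ is within $\tau$ of a word of length $O(\log^4(1/\tau))$, and that such a word can be found in time $\log^{O(1)}(1/\tau)$. Through the double cover $SU(2)\to SO(3)$, it applies to our half-turns.

Regard a rotation of the coordinates $i<i'$ as an element of $SO(3)$ acting on the coordinates $(i,i',N+i)$. For a given $U_m$, these triples are disjoint. Approximate every rotation within $\tau=\varepsilon/(2M)$, and pad the words with identities to a common length $\ell$. Apply the words belonging to $U_m$ simultaneously, using block diagonal matrices $X$ that vanish on unused coordinates.

Choose $\lambda=4\ell M/\varepsilon$. All factors are contractions, so their errors add. By (3.12), the total error is at most $M(\tau+2\ell/\lambda)|y|=\varepsilon|y|$. The words are computed independently of each other, which gives the work and depth bounds. ∎

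Consequently, if Theorem 3.2 held for $\theta=1/2$, every rotation circuit could be evaluated in nearly linear work and polylogarithmic depth. Such circuits include splitting schemes for $y'=C(t)y$ with sparse skew-symmetric $C(t)$, and hence discretizations of wave and Schrödinger equations in time-dependent media. We know of no such algorithm for them.

## 4. Examples

The examples below are analytical. No numerical experiments are reported.

**Example 4.1 (variable coefficients).** For central differences and any positive $a(\boldsymbol x,t)$, we have $q_0=(1-\theta)/\theta$. For instance, $\theta=3/4$ allows $\rho=1/2$, and (3.7) bounds the error by $2^{2-k}D$ on every mesh and at every contrast.

Anisotropy is also allowed. Let $\mathcal A(\boldsymbol x,t)$ be a symmetric diffusion tensor with $aI\preceq\mathcal A\preceq\kappa aI$. Use linear elements with lumped mass on a uniform mesh of right triangles. The matrix $G_m$ need not be an M-matrix. The matrix for the scalar coefficient $\kappa a$ is SDDM and serves as $\hat P_m$. Thus the anisotropy $\kappa$ enters the bounds, but the contrast of $a$ does not.

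**Example 4.2 (other time integrators).** Suppose the step matrix is $R(\Delta t\,G_m)$, where $R$ is continuous on $[0,\infty]$, $R(z)=1-z+o(z)$ at $0$, and $|R(z)|<1$ for $0<z\le\infty$. For $\omega>0$,

$$
\frac{1-R(z)}{\varphi(\omega z)}=\big(1-R(z)\big)+\frac{1-R(z)}{\omega z}.
$$

If $\omega$ is large enough, this function takes its values in an interval $[c_1,c_2]\subset(0,2)$. Put $S_m=I-R(\Delta t\,G_m)$ and $Y_m=\varphi(\omega\Delta t\,\hat P_m)$. Then (3.3) holds with $q_0=\max\{c_2-1,\,1-c_1/\kappa\}$. Theorem 3.1 follows as before, with $\sum_m|b_m|$ in place of $D$. This covers second-order schemes such as TR-BDF2 and the exponential integrator, with the operator frozen at the midpoint of each step.

**Example 4.3 (convection).** Insert explicit steps $u^m=C_mu^{m-1}$, where $C_m$ is nonnegative with row and column sums at most one. Upwind steps under the CFL condition have this form when the velocity is discretely divergence-free.

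At these steps take $W_m=C_m$, and use $I-C_m^\top C_m$ in place of $\hat S_m$ in the seminorms. Then (3.4) still holds. In the proof of Theorem 3.1 we may take $z_{m-1}=0$ at these steps, so (3.6) holds there with equality. Theorem 3.1 therefore remains valid with the same $\rho$, for every Péclet number.

**Example 4.4 (Crank–Nicolson produces waves).** Take the five-point scheme on a periodic grid, and two partitions of the grid into $2\times2$ blocks, shifted diagonally against each other. Use the partitions in alternate time steps. Let the coefficient tend to infinity inside the current blocks and to zero between them.

In the limit, $u^m=(2\Pi_m-I)u^{m-1}$, where $\Pi_m$ averages over the current blocks. The midpoint values $v^m=(u^m+u^{m-1})/2=\Pi_mu^{m-1}=\Pi_mu^m$ are constant on blocks and satisfy $v^{m+1}=2\Pi_{m+1}v^m-v^{m-1}$. For a block $p$ and the four blocks $p'$ that overlap it, this reads

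$$
v_p^{m+1}+v_p^{m-1}=\tfrac12\sum_{p'}v_{p'}^m .
$$

This is the leapfrog scheme for the two-dimensional wave equation at Courant number $1/\sqrt2$. Products of two reflections play the same role in quantum walks [18].

## 5. Conclusions

For $\theta>1/2$, a PinT preconditioner for diffusion does not need a reference operator common to all time levels. It is enough that each spatial matrix be spectrally equivalent to a sparse SDDM matrix. The mean square convergence factor is then independent of the mesh, the contrast and the variation in time. With fast spatial products, the system can be solved in nearly linear work and polylogarithmic depth. For $\theta=1/2$, the same class of systems is at least as hard as the evaluation of rotation circuits.

The sample sizes $\nu_j$ were chosen to keep the proofs short and are large. Rounding errors and non-diagonal mass matrices have not been analyzed.

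## References

[1] M. J. Gander, S.-L. Wu, T. Zhou, Time parallelization for hyperbolic and parabolic problems, arXiv:2503.13526, 2025.

[2] E. McDonald, J. Pestana, A. Wathen, Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations, SIAM J. Sci. Comput. 40 (2018).

[3] X.-L. Lin, M. K. Ng, Y. Zhi, A parallel-in-time two-sided preconditioning for all-at-once system from a non-local evolutionary equation with weakly singular kernel, J. Comput. Phys. 434 (2021).

[4] Y.-Y. Huang, P. Y. Fung, S. Y. Hon, X.-L. Lin, An efficient preconditioner for evolutionary partial differential equations with θ-method in time discretization, arXiv preprint, 2024.

[5] M. Neumüller, I. Smears, Time-parallel iterative solvers for parabolic evolution equations, SIAM J. Sci. Comput. 41 (2019).

[6] R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder, Parallel time integration with multigrid, SIAM J. Sci. Comput. 36 (2014).

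[7] S. Friedhoff, B. S. Southworth, On "optimal" h-independent convergence of Parareal and MGRIT using Runge–Kutta time integration, arXiv:1906.06672, 2019.

[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, STOC 2017.

[9] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, FOCS 2018.

[10] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan, High-precision estimation of random walks in small space, FOCS 2020.

[11] L. Chen, W. M. Hoza, X. Lyu, A. Tal, H. Wu, Weighted pseudorandom generators via inverse analysis of random walks and shortcutting, FOCS 2023.

[12] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan, Singular value approximation and sparsifying random walks on directed graphs, FOCS 2023.

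[13] R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, FOCS 2016.

[14] J. H. Halton, Sequential Monte Carlo, Proc. Cambridge Philos. Soc. 58 (1962).

[15] S. Sachdeva, Y. Zhao, A simple and efficient parallel Laplacian solver, SPAA 2023.

[16] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, STOC 2016.

[17] C. M. Dawson, M. A. Nielsen, The Solovay–Kitaev algorithm, Quantum Inf. Comput. 6 (2006).

[18] M. Szegedy, Quantum speed-up of Markov chain based algorithms, FOCS 2004.

## Appendix

We check Assumption 1 for $\mathcal L(t)=\sum_{i=1}^dK_i(t)\,\partial^{\alpha_i}/\partial|x_i|^{\alpha_i}$ on a box, with $\alpha_i\in(1,2)$ and arbitrary $K_i(t)>0$. Let $T_p(g)$ be the Toeplitz matrix of order $p$ generated by an even function $g$.

**Proposition A.1.** *Let $1<\alpha<2$, and suppose that $c_1|\xi|^\alpha\le g(\xi)\le c_2|\xi|^\alpha$ on $[-\pi,\pi]$ with $c_1>0$. Then there is an SDDM matrix $\hat P$ with $O(\log p)$ nonzero entries per row such that $\kappa^{-1}\hat P\preceq T_p(g)\preceq\hat P$, where $\kappa$ depends only on $\alpha$ and $c_2/c_1$.*

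*Proof.* Let

$$
\hat g(\xi)=\sum_{j\ge0}2^{-j\alpha}\big(1-\cos(2^j\xi)\big).
$$

For $0<|\xi|\le\pi$, the term with $\pi/2<2^j|\xi|\le\pi$ shows that $\hat g(\xi)\ge(|\xi|/\pi)^\alpha$. The inequality $1-\cos s\le\min\{s^2/2,2\}$ and two geometric sums give $\hat g(\xi)\le C_\alpha|\xi|^\alpha$.

Inequalities between generating functions pass to their Toeplitz matrices. So $\hat P=c_2\pi^\alpha T_p(\hat g)$ satisfies the claim with $\kappa=\pi^\alpha C_\alpha c_2/c_1$. Its off-diagonal entries are nonpositive and lie on the diagonals $\pm2^j$. Its row sums are nonnegative because $\hat g(0)=0$. ∎

The proposition applies to the fractional centered difference, for which $g(\xi)=|2\sin(\xi/2)|^\alpha$. It also applies to higher-order schemes obtained by multiplying this $g$ by a positive even trigonometric polynomial. Kronecker sums with positive weights preserve both the SDDM property and the spectral inequalities. Products with $G_m$ are computed by fast Fourier transforms. Hence Assumption 1 holds with $n=O(MN\log N)$, and with $\kappa$ independent of the mesh and of the $K_i(t)$.
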